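\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Log}{Log}
\def\eps{\varepsilon}
\def\C{\mathbb{C}}

\begin{document}

\title{Intrinsic Analysis of the Sample Fr\'echet Mean of Singular Complex Wishart Matrices: Tyler's Estimator and a Sample-Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $p\times p$ covariance estimate with $K<p$ degrees of freedom is singular, so $N$ such estimates have a Fr\'echet mean only after a loading, of size $\eps$ say, is added to each. We determine what this mean does as $\eps\to0$, for every $p$, $K$ and $N$. If $NK(p-K)>p^2$, its shape converges to Tyler's estimator of the ranges of the matrices, and their nonzero eigenvalues are forgotten. The error due to loading decays only like $1/\log(1/\eps)$. Below this threshold, apart from an explicit sequence of ratios $K/p$, the spectrum splits into two groups that scale as different powers of $\eps$, and no rescaling gives a bounded Riemannian risk. We find the powers and the leading terms of the intrinsic bias and risk. Above the threshold, the limiting shape has asymptotic efficiency $p(p-K)/(p^2-1)$ relative to the sample mean, and is exactly as accurate with $p-1$ degrees of freedom as with one.
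\end{abstract}

\section{Introduction}
This letter is about averaging complex covariance estimates that are singular. Zhuang and Walden \cite{ZW} compared the sample mean and the sample Fr\'echet mean of $N$ complex Wishart matrices by intrinsic bias and risk, with a view to pooling spectral matrices over the individuals of a group. They found in favour of the sample mean. Their analysis needs the degrees of freedom $K$ to be at least the dimension $p$.

With many channels and few tapers we have $K<p$ instead. Each estimate is then infinitely far from every positive definite matrix, and the Fr\'echet mean is undefined. The obvious remedy is a small diagonal loading. As the loading is removed, the determinant of the Fr\'echet mean tends to zero. Coherences and partial coherences, however, depend only on the \emph{shape} of a matrix, that is, on the matrix up to a positive factor. We therefore ask whether the shape survives, and if so, which estimator it becomes.

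The collapse of the geometric mean for singular matrices led Bonnabel, Collard and Sepulchre \cite{BCS} to define different means, which preserve rank. The random-matrix correction of the Fr\'echet mean in \cite{Bouchard} assumes $K>p$. Audenaert and Hiai \cite{AH} studied the geometric mean of two increasingly ill-conditioned matrices. They showed that its eigenvalues have limiting exponents, and computed these for $2\times2$ matrices. In a separate line of work, Auderset, Mazza and Ruh \cite{AMR} extended Tyler's estimator \cite{Tyler} from lines to subspaces, and noted that its objective is an average of Busemann functions; see also \cite{KLM,CM}. Busemann functions are renormalised distances to points at infinity, and this classical idea underlies our first theorem. We know of no earlier identification of the limit of the loaded Fr\'echet mean, or calculation of its risk.

There are two main results. Theorem~\ref{th:limit} shows that the rescaled Fr\'echet mean converges to a solution of Tyler's equation whenever one exists, and gives the first correction when the solution is unique. Theorem~\ref{th:rates} gives the order of every eigenvalue and the intrinsic error for all $K<p$ and all $N$, with a remainder that is bounded uniformly in the loading. We then compare the two means. All limits in the loading are taken with $p$ and $K$ fixed.

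\section{Preliminaries}

\subsection{Singular complex Wishart matrices}
Fix $1\le K<p$ and put $c=K/p$. Let $X_1,\dots,X_N$ be independent $p\times K$ matrices whose columns are independent proper complex Gaussian vectors with mean zero and covariance $\Sigma>0$. Put
\[
S_j=X_jX_j^H/K,\qquad V_j=\text{range of }X_j .
\]
We drop the subscript for a typical member of the sample. Fix a loading matrix $T>0$, for example $T=I$. For $0<\eps\le1$ write $\ell=\log(1/\eps)$. The two estimators are the sample Fr\'echet mean $\hat P_\eps$ of the matrices $S_j+\eps T$, and their sample mean $\bar S+\eps T$.

\subsection{Riemannian distance and shape}
We write $|\cdot|$ for the determinant, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\dev U=U-(\tr U/p)I$. Eigenvalues $\lambda_i$ are in decreasing order. The Riemannian distance is
\[
d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|.
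\]
It is invariant under congruence, and satisfies \cite[Ch.~6]{Bhatia}
\begin{equation}\label{eq:emi}
\|\log A-\log B\|\le d(A,B).
\end{equation}
Directly from the definition,
\begin{equation}\label{eq:order}
t^{-1}B\le A\le tB\ \Longrightarrow\ d(A,B)\le\sqrt p\,\log t .
\end{equation}
The shape of $A$ is $A^\circ=A/|A|^{1/p}$, and
\begin{equation}\label{eq:split}
d^2(A,B)=d^2(A^\circ,B^\circ)+p^{-1}\log^2(|A|/|B|).
\end{equation}

Convexity always means convexity along geodesics. If $g(s)$ is a unit-speed geodesic, then $d^2(g(s),A)-s^2$ is convex in $s$; we call this strong convexity. We shall use the following \emph{enclosure principle}. If a convex function is larger everywhere on the boundary of a compact set than at some interior point, then its minimisers lie in that set. Indeed, the geodesic from that point to a minimiser outside would cross the boundary.

\subsection{Fr\'echet mean}
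The Fr\'echet mean of a random matrix $A$ minimises $E\,d^2(P,A)$ over $P>0$. It is unique and equivariant under congruence. The mean $G(A_1,\dots,A_N)$ of an empirical distribution is the unique solution of
\begin{equation}\label{eq:karcher}
\textstyle\sum_j\log(P^{-1/2}A_jP^{-1/2})=0 .
\end{equation}
Taking traces shows that its determinant is $\prod_j|A_j|^{1/N}$. It is also a contraction \cite[Thm.~6.3]{Sturm}:
\begin{equation}\label{eq:contr}
d\bigl(G(A_1,\dots,A_N),G(B_1,\dots,B_N)\bigr)\le\frac1N\sum_j d(A_j,B_j).
\end{equation}

\subsection{Tyler's equation}
Let $\mu$ denote either an empirical distribution of matrices $S=XX^H/K$ of rank $K$, or the Wishart law above. Tyler's equation for $Q>0$ is
\begin{equation}\label{eq:tyler}
E_\mu\{X(X^HQ^{-1}X)^{-1}X^H\}=c\,Q .
\end{equation}
It says that the orthogonal projections onto the subspaces $Q^{-1/2}V$ average to $cI$. It involves the data only through their ranges, and its solutions form a cone. For $K=1$ it is the equation of \cite{Tyler}.

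We need two facts from \cite[Cor.~1, Thms.~2 and 3]{AMR}. First, a sample has exactly one solution with $|Q|=1$ if
\begin{equation}\label{eq:stable}
N^{-1}\textstyle\sum_j\dim(V_j\cap W)<c\dim W
\end{equation}
for every subspace $W\ne0,\C^p$. Second, if $Nc(1-c)>1$, then almost every sample has exactly one such solution. We denote it by $\hat Q$.

\section{Intrinsic Bias, Risk and Shape Risk}
\begin{definition}
As in \cite{ZW,OC}, the intrinsic bias and the Riemannian risk of an estimator $\mathcal S$ of $\Sigma$ are
\begin{align*}
\mathrm{ibias}(\mathcal S)&=\|E\log(\Sigma^{-1/2}\mathcal S\,\Sigma^{-1/2})\|^2,\\
\mathrm{Rr}(\mathcal S)&=E\,d^2(\Sigma,\mathcal S).
\end{align*}
\end{definition}
\begin{definition}
The shape risk is $\mathrm{Sr}(\mathcal S)=E\,d^2(\Sigma^\circ,\mathcal S^\circ)$.
\end{definition}
\begin{remark}
By \eqref{eq:split}, $\mathrm{Rr}(t\mathcal S)\ge\mathrm{Sr}(\mathcal S)$ for every positive factor $t$, even a random one. The shape risk is the part of the risk that no scalar correction can remove.\hfill$\square$
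\end{remark}

\section{Limit of the Fr\'echet Mean}
Let the columns of $Y$ be a basis of $\ker S$. For $R>0$ define
\begin{align*}
\phi(R)&=\log|X^HR^{-1}X|+c\log|R|,\\
\chi(R)&=d^2(I_K,X^HR^{-1}X/K)+d^2(Y^HRY,Y^HTY),
\end{align*}
and put $\Phi=E_\mu\phi$ and $\Psi=E_\mu\chi$. Let $\Pi$ be the orthogonal projection onto the range of $S$, and $\Pi^\perp=I-\Pi$. Put
\begin{align*}
\mathcal HU&=\tfrac12E_\mu\{\Pi U\Pi^\perp+\Pi^\perp U\Pi\},\\
\Lambda&=\Log S+\Log(\Pi^\perp T\Pi^\perp).
\end{align*}
Here $\Log$ takes logarithms of the nonzero eigenvalues and leaves zero eigenvalues at zero. We regard $\mathcal H$ as an operator on traceless Hermitian matrices.

\begin{theorem}\label{th:limit}
Let $P_\eps$ be the Fr\'echet mean of $S+\eps T$ under $\mu$, and suppose that \eqref{eq:tyler} has a solution.

(a) As $\eps\to0$, the matrix $\eps^{c-1}P_\eps$ converges to the unique minimiser of $\Psi$ among the solutions of \eqref{eq:tyler}.

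(b) Suppose there is only one solution $Q$ with $|Q|=1$. Then $P_\eps^\circ\to Q$ for every $T$. After a congruence of $S$ and $T$ that makes $Q=I$, the operator $\mathcal H$ is positive definite and
\begin{equation}\label{eq:first}
\ell\,\log P_\eps^\circ\ \longrightarrow\ \mathcal H^{-1}\dev E_\mu\Lambda .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The matrix $\eps^{c-1}P_\eps$ minimises the strongly convex function
\[
F_\eps(R)=E_\mu\,d^2(\eps^{1-c}R,\,S+\eps T).
\]
We first show that, uniformly for $R$ in compact sets,
\begin{equation}\label{eq:expand}
F_\eps(R)=\kappa_\eps+2\ell\,\Phi(R)+\Psi(R)+O(\ell\sqrt\eps),
\end{equation}
where $\kappa_\eps$ does not depend on $R$.

Given $R$ and $S$, apply a congruence after which
\[
R=I,\quad S=A\oplus0,\quad T=\begin{bmatrix}T_{11}&T_{12}\\T_{21}&B\end{bmatrix},
\]
with $A$ of order $K$. In terms of the original matrices, $A$ has the eigenvalues of $X^HR^{-1}X/K$, and $B$ has those of $(Y^HRY)^{-1}Y^HTY$. Thus $\chi(R)=\|\log A\|^2+\|\log B\|^2$.

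Let $D=A\oplus\eps B$. Multiplying out gives
\[
D^{-1/2}(S+\eps T)D^{-1/2}=J\{(I+C_1)\oplus I\}J^H,
\]
where
\begin{align*}
J&=\begin{bmatrix}I&Z\\0&I\end{bmatrix},\qquad Z=\sqrt\eps\,A^{-1/2}T_{12}B^{-1/2},\\
C_1&=\eps A^{-1/2}(T_{11}-T_{12}B^{-1}T_{21})A^{-1/2}\ge0 .
\end{align*}
We have $C_1+ZZ^H\le\tau I$ with $\tau=\eps\lambda_1(T)/\lambda_K(A)$. Hence $J$ and $J^{-1}$ have operator norm at most $1+\sqrt\tau$, and by \eqref{eq:order}
\[
\delta:=d(S+\eps T,D)\le4\sqrt p\,\log(1+\sqrt\tau)\le4\sqrt{p\tau}.
\]
Replacing $S+\eps T$ by $D$ changes the squared distance to $\eps^{1-c}I$ by at most $\delta(2\sqrt p\,\ell+2\sqrt\chi+\delta)$.

On compact sets of $R$, $\tau$ is at most a constant times $\eps/\lambda_K(S)$, and $\sqrt\chi$ is at most a constant times $1+|\log\lambda_1(S)|+|\log\lambda_K(S)|$, for the original $S$. Also $E_\mu\{1/\lambda_K(S)\}<\infty$. In the Wishart case this follows from $E\tr(X^H\Sigma^{-1}X)^{-1}=K/(p-K)$. By the Cauchy--Schwarz inequality the mean change is $O(\ell\sqrt\eps)$.

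It remains to compute
\begin{align*}
d^2(\eps^{1-c}I,D)
&=\|\log A+(1-c)\ell I\|^2+\|\log B-c\ell I\|^2\\
&=pc(1-c)\ell^2+\chi(R)\\
&\quad+2\ell\{(1-c)\log|A|-c\log|B|\}.
\end{align*}
In the original coordinates, $|A||B||R|=\lim_{\eps\to0}\eps^{K-p}|S+\eps T|$, which does not depend on $R$. So the term in braces is $\phi(R)$ plus a constant. This proves \eqref{eq:expand}.

Next we differentiate at $R=I$. Take unitary coordinates with $S=A\oplus0$, and let $B$ again be the lower block of $T$. At $R=e^U$ the two sets of eigenvalues above are those of $A(e^{-U})_{11}$ and $\{(e^U)_{22}\}^{-1}B$. Taylor expansion gives
\begin{align}
\phi(e^U)&=\phi(I)+\langle cI-\Pi,U\rangle\nonumber\\
&\quad+\tfrac12\|\Pi U\Pi^\perp\|^2+O(\|U\|^3),\label{eq:phi}\\
\chi(e^U)&=\chi(I)-2\langle\Lambda,U\rangle+o(\|U\|).\label{eq:chi}
\end{align}
The remainder in \eqref{eq:phi} is uniform in $S$. By congruence, similar expansions hold at every point. In particular the gradient of $\chi$ has norm $2\sqrt\chi$, so $\Psi$ may be differentiated under the expectation. By \eqref{eq:phi}, $\Phi$ is convex and its minimisers are the solutions of \eqref{eq:tyler}. They form a closed convex set $\mathcal Q$.

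(a) On $\mathcal Q$ the function $\Phi$ is constant. By \eqref{eq:expand}, $\Psi$ is there a limit of strongly convex functions, so it has a unique minimiser $P_*$ in $\mathcal Q$.

Consider any sphere centred at $P_*$. For small $\eta>0$, the compact part of the sphere where $\Psi\le\Psi(P_*)+\eta$ misses $\mathcal Q$. On that part $\Phi-\Phi(P_*)$ is bounded away from zero, while $\Psi\ge0$. On the rest, $\Phi\ge\Phi(P_*)$ and $\Psi>\Psi(P_*)+\eta$. By \eqref{eq:expand}, $F_\eps>F_\eps(P_*)$ on the whole sphere for small $\eps$. The enclosure principle gives (a).

(b) Convergence of the shape follows from (a). Take $Q=I$, so that $E_\mu\Pi=cI$. Suppose $U$ is traceless and $\langle U,\mathcal HU\rangle=E_\mu\|\Pi U\Pi^\perp\|^2$ vanishes. Then $U$ commutes with almost every $\Pi$, so $e^U$ also solves \eqref{eq:tyler}, and $U=0$. Thus $\mathcal H$ is positive definite.

By \eqref{eq:split}, $P_\eps^\circ$ minimises $F_\eps$ on the convex set $|R|=1$. From \eqref{eq:expand}--\eqref{eq:chi}, uniformly for bounded traceless $U$,
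\[
\ell\{F_\eps(e^{U/\ell})-F_\eps(I)\}\to\langle U,\mathcal HU\rangle-2\langle E_\mu\Lambda,U\rangle .
\]
The limit has its unique minimum at $U_*=\mathcal H^{-1}\dev E_\mu\Lambda$. Apply the enclosure principle to the sets $\{e^{U/\ell}:\tr U=0,\ \|U-U_*\|\le\eta\}$ to obtain \eqref{eq:first}.
\end{IEEEproof}

\begin{remark}
For a sample, the theorem uses no distributional assumption. With $K=1$ it says that the Fr\'echet mean of the matrices $x_jx_j^H+\eps I$ tends in shape to Tyler's estimator, whenever the latter exists and is unique.\hfill$\square$
\end{remark}

\begin{remark}
The proof also covers a sample of unequal ranks, with $c$ the mean rank divided by $p$ and each $X_j$ of full column rank. A nonsingular $S_j$ then contributes a multiple of $Q$ to \eqref{eq:tyler}, and drops out. So if the singular members alone determine a unique Tyler shape, that shape is the limit, however many nonsingular matrices are averaged with them.\hfill$\square$
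\end{remark}

\section{Intrinsic Bias and Risk of the Estimators}

\subsection{Ranges of the Sample Matrices}
Define
\[
c_0=0,\qquad c_{k+1}=\frac1{N(1-c_k)},
\]
stopping if the value $1$ is reached. For $N=1,2,3$ this gives $\{0,1\}$, $\{0,\frac12,1\}$ and $\{0,\frac13,\frac12,\frac23,1\}$. For $N\ge4$ the sequence begins $0,1/N,1/(N-1)$ and increases to the smaller root of $Nx(1-x)=1$. Put
\[
\mathcal C_N=\{c_k\}_k\cup\{1-c_k\}_k\cup\{x:Nx(1-x)\ge1\}.
\]
Let $c_-\le c\le c_+$ be the nearest points of this closed set on either side of $c$. If $c\in\mathcal C_N$, put $p_+=p$. Otherwise put $p_+=p(c-c_-)/(c_+-c_-)$. Finally let
\begin{gather}
p_-=p-p_+,\qquad M=c_+I_{p_+}\oplus c_-I_{p_-},\nonumber\\
\gamma=\|M-cI\|^2=p\,(c-c_-)(c_+-c).\label{eq:gamma}
\end{gather}
The proof of the next lemma shows that $p_+$ is an integer.

\begin{lemma}\label{lem:form}
With probability one there is an invertible $L$ such that the orthogonal projections $\Pi_j$ onto $L^{-1}V_j$ commute with $M$ and satisfy $N^{-1}\sum_j\Pi_j=M$.
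\end{lemma}

The ingredients of this lemma are known. The set $N\mathcal C_N$ occurs in \cite{KRS} as the set of scalars that are sums of $N$ projections. The two dualities used below appear there and in \cite{CFMWZ}. The splitting is an instance of Kac's generic decomposition \cite{Kac}, which has been applied to likelihood thresholds in \cite{FM}. We give a direct proof because we need the explicit form.

\begin{IEEEproof}
The statement is invariant under linear maps, so take $\Sigma=I$. Call $N$ subspaces of equal dimension \emph{balanced with ratio $x$} if, for some inner product on the ambient space, their orthogonal projections average to $xI$. Say that $(V_j)$ has \emph{type} $(a,b)$ if it is the direct sum of two balanced families with ratios $a$ and $b$, either of which may be absent. When $a\ne b$, the dimensions of the two ambient spaces are determined by $p$ and $K$. A direct sum of balanced families with a common ratio is balanced. It suffices to prove that the type is almost surely $(c_-,c_+)$.

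\emph{Orthogonal complements.} Since $(L^{-1}V)^\perp=L^HV^\perp$, if $(V_j)$ has type $(a,b)$ then $(V_j^\perp)$ has type $(1-b,1-a)$. This operation preserves the uniform distribution of the subspaces.

\emph{Naimark complements.} The type depends only on the row space of $\mathbf X=[X_1\cdots X_N]$, which is uniformly distributed in $\C^{NK}$. If $NK>p$, let the rows of $\mathbf X'=[X_1'\cdots X_N']$ be a basis of its orthogonal complement, which is also uniformly distributed. Put $\nu(x)=x/(Nx-1)$, and note that $\nu$ is its own inverse. We claim that if $\mathbf X$ has type $(a,b)$ with $a,b>1/N$, then $\mathbf X'$ has type $(\nu(b),\nu(a))$.

Replacing each $X_j$ by $L^{-1}X_jg_j$, with $L$ and $g_j$ invertible, corresponds to replacing $X_j'$ by $X_j'g_j^{-H}$. Neither change affects types. We may therefore make every $X_j$ block diagonal, and treat each of the two summands separately. For a summand of ratio $x$ we may assume $X_j^HX_j=I$ and $\mathbf X\mathbf X^H=NxI$. Choose $\mathbf X'$ with orthonormal rows. Then
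\[
\mathbf X'^H\mathbf X'=I-\mathbf X^H\mathbf X/(Nx),
\]
so $X_j'^HX_j'=\{1-1/(Nx)\}I$. Since $\sum_jX_j'X_j'^H=I$, the ranges of the $X_j'$ are balanced with ratio $\nu(x)$. This proves the claim.

We now show that the type is $(c_k,c_{k+1})$ when $c_k<c\le c_{k+1}$, by induction on $k$. For $N\le3$ we need only the cases with $c\le\frac12$, for which $k\le1$.

If $k=0$, then $NK\le p$ and the $V_j$ are almost surely linearly independent. They are balanced with ratio $1/N$ in their sum. Any complementary space has ratio $0$.

If $k=1$, then $r=NK-p$ satisfies $1\le r\le K$. Almost surely $\ker\mathbf X$ has dimension $r$ and projects injectively to each of the $N$ blocks of coordinates. So the $V_j$ have bases $v_{j1},\dots,v_{jK}$ whose linear relations are generated by $\sum_jv_{ji}=0$, $i\le r$. Each $i\le r$ gives $N$ lines equivalent to the axes of a regular simplex in $\C^{N-1}$, which are balanced with ratio $1/(N-1)$. Each $i>r$ gives $N$ independent lines, with ratio $1/N$.

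If $k\ge2$, the recursion gives $\nu(c_k)=1-c_{k-2}$. With $p'=NK-p$ we then have
\[
1-K/p'=1-\nu(c)\in(c_{k-2},c_{k-1}].
\]
By induction and orthogonal complements, $\mathbf X'$ almost surely has type $(1-c_{k-1},1-c_{k-2})$. Both ratios exceed $1/N$. Taking the Naimark complement shows that $\mathbf X$ has type $(c_k,c_{k+1})$.

Together with orthogonal complements, this covers every case with $Nc(1-c)<1$. If $Nc(1-c)>1$, the sample is balanced by \cite{AMR}. If $Nc(1-c)=1$, then $(N-2)^2-4$ is a perfect square, so $N=4$ and $p=2K$. Almost surely there are then coordinates in which the subspaces are
\[
\{(v,0)\},\quad\{(0,v)\},\quad\{(v,v)\},\quad\{(v,Zv)\},\qquad v\in\C^K,
\]
where $Z$ has distinct eigenvalues different from $0$ and $1$. Diagonalising $Z$ splits the family into $K$ quadruples of distinct lines in $\C^2$. Each is balanced by \eqref{eq:stable}.
\end{IEEEproof}

\subsection{Intrinsic Bias and Risk of the Sample Fr\'echet Mean}
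\begin{theorem}\label{th:rates}
Let $1\le K<p$ and $N\ge1$. There is a random variable $C$, with finite moments of all orders, such that almost surely, for all $0<\eps\le1$ and $1\le i\le p$,
\begin{align}
\bigl|\log\lambda_i(\hat P_\eps)+(1-M_{ii})\ell\bigr|&\le C,\label{eq:eig}\\
\bigl|d(\Sigma,\hat P_\eps)-\ell\sqrt{p(1-c)^2+\gamma}\,\bigr|&\le C,\label{eq:dist}\\
\bigl|d(\Sigma^\circ,\hat P_\eps^\circ)-\ell\sqrt\gamma\,\bigr|&\le C.\label{eq:shape}
\end{align}
In particular, $\hat P_\eps^\circ$ converges almost surely to a positive definite matrix if $c\in\mathcal C_N$. Otherwise the condition number of $\hat P_\eps$ is almost surely of exact order $\eps^{-(c_+-c_-)}$.
\end{theorem}

\begin{IEEEproof}
We compare the data with matrices whose mean is known exactly. Take $L$ and $\Pi_j$ from Lemma~\ref{lem:form}, and let
\[
B_j=L(\Pi_j+\eps\Pi_j^\perp)L^H=L\,\eps^{I-\Pi_j}L^H .
\]
Because $\Pi_j$ commutes with $M$,
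\[
\log\{\eps^{-(I-M)/2}\eps^{I-\Pi_j}\eps^{-(I-M)/2}\}=\ell\,(\Pi_j-M),
\]
and these matrices sum to zero. By \eqref{eq:karcher} and equivariance,
\[
G(B_1,\dots,B_N)=L\,\eps^{I-M}L^H .
\]

The matrices $S_j$ and $L\Pi_jL^H$ have the same range. So there is $t\ge1$ such that, for all $j$,
\begin{equation}\label{eq:t}
\begin{gathered}
t^{-1}L\Pi_jL^H\le S_j\le tL\Pi_jL^H,\\
t^{-1}LL^H\le T\le tLL^H .
\end{gathered}
\end{equation}
It follows that $t^{-1}B_j\le S_j+\eps T\le2tB_j$ for all $\eps\le1$. By \eqref{eq:order} and \eqref{eq:contr},
\begin{equation}\label{eq:ray}
d(\hat P_\eps,L\,\eps^{I-M}L^H)\le\sqrt p\,\log(2t).
\end{equation}
Also $d(\Sigma,LL^H)\le d(\Sigma,T)+\sqrt p\log t$.

The distance from $LL^H$ to $L\eps^{I-M}L^H$ is $\ell\|I-M\|$, and $\|I-M\|^2=p(1-c)^2+\gamma$. The distance between their shapes is $\ell\sqrt\gamma$. The $i$th eigenvalue of $L\eps^{I-M}L^H$ is $\eps^{1-M_{ii}}$ times a number between the extreme eigenvalues of $LL^H$. Hence \eqref{eq:ray}, the triangle inequality and \eqref{eq:split} give \eqref{eq:eig}--\eqref{eq:shape} with
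\[
C=2\sqrt p\,\log(2\rho)+d(\Sigma,T)+d(I,T).
\]
Here $\rho\ge1$ is the infimum of $t$ over all pairs $(L,t)$ that satisfy Lemma~\ref{lem:form} and \eqref{eq:t}.

To bound the moments of $\log\rho$, let $x$ list the real and imaginary parts of the data. The conditions on $(x,L,t)$ are semialgebraic. By the Tarski--Seidenberg theorem, $\rho$ is a semialgebraic function on a semialgebraic set of full measure. Its graph lies in an algebraic hypersurface \cite[Ch.~2]{BCR}. Thus $\sum_{i=0}^m a_i(x)\rho^i=0$ for some polynomials $a_i$, with $a_m\not\equiv0$ and $m\ge1$. Cauchy's bound for roots gives
\[
\rho\le1+\textstyle\sum_{i<m}|a_i(x)|/|a_m(x)| .
\]
For Gaussian $x$, the probability that $|a_m(x)|\le s$ is $O(s^\theta)$ as $s\to0$, for some $\theta>0$ \cite{CW}. Therefore $\log\rho$ has all moments.

If $c\in\mathcal C_N$, then $M=cI$ and $LL^H$ solves \eqref{eq:tyler}, so Theorem~\ref{th:limit}(a) gives convergence. Otherwise \eqref{eq:eig} gives the condition number.
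\end{IEEEproof}

\begin{corollary}\label{cor:risk}
As $\eps\to0$,
\begin{align*}
\mathrm{ibias}(\hat P_\eps)&=p(1-c)^2\ell^2+O(\ell),\\
\mathrm{Rr}(\hat P_\eps)&=\{p(1-c)^2+\gamma\}\ell^2+O(\ell),\\
\mathrm{Sr}(\hat P_\eps)&=\gamma\ell^2+O(\ell).
\end{align*}
If $c\in\mathcal C_N$, the shape risk has a finite limit. If $Nc(1-c)>1$, that limit is $\mathrm{Sr}(\hat Q)$.
\end{corollary}

\begin{IEEEproof}
The statements about the risks follow from \eqref{eq:dist}, \eqref{eq:shape}, Theorem~\ref{th:limit} and dominated convergence.

For the bias we may take $\Sigma=I$. Suppose first that $T=I$. The law of $\hat P_\eps$ is unitarily invariant, so $E\log\hat P_\eps=bI$ for a scalar $b$, as in \cite{ZW}. The determinant of the mean gives
\begin{align*}
pb&=E\log|S+\eps I|\\
&=-(p-K)\ell+\sum_{i=1}^K\psi(p+1-i)-K\log K+O(\eps),
\end{align*}
where $\psi$ is the digamma function. Then $\mathrm{ibias}(\hat P_\eps)=pb^2$.

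For general $T$, choose $t$ with $t^{-1}I\le T\le tI$. By \eqref{eq:emi}, \eqref{eq:order} and \eqref{eq:contr}, changing the loading from $I$ to $T$ moves $\log\hat P_\eps$ by at most $\sqrt p\log t$.
\end{IEEEproof}

\begin{remark}
Take $p=10$ and $K=3$. The eigenvalues of $\hat P_\eps$ have the following orders, with multiplicities in parentheses.
\[
\begin{array}{c|l|c}
N&\text{eigenvalues}&\gamma\\\hline
2&\eps^{1/2}\ (6),\quad \eps\ (4)&3/5\\
3&\eps^{2/3}\ (9),\quad \eps\ (1)&1/10\\
4&\eps^{2/3}\ (6),\quad \eps^{3/4}\ (4)&1/60\\
\ge5&\eps^{7/10}\ (10)&0
\end{array}
\]
At $N=4$ the sample mean is already nonsingular, but the shape of the Fr\'echet mean still degenerates.\hfill$\square$
\end{remark}

\subsection{Intrinsic Bias and Risk of the Sample Mean}
The matrix $NK\bar S$ is Wishart with $NK$ degrees of freedom. If $NK\ge p$, dominated convergence shows that the bias and both risks of $\bar S+\eps T$ tend to the finite values for $\bar S$.

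If $NK<p$, apply Corollary~\ref{cor:risk} with $(K,N)$ replaced by $(NK,1)$. The coefficients of $\ell^2$ in the bias, the Riemannian risk and the shape risk are then
\begin{equation}\label{eq:mean}
p(1-Nc)^2,\qquad p(1-Nc),\qquad pNc(1-Nc).
\end{equation}

\section{Comparisons}

\subsection{Intrinsic Bias and Riemannian Risk}
When $NK\ge p$, both quantities stay bounded for the sample mean and diverge for the Fr\'echet mean. When $NK<p$, we have $\gamma=pc(1/N-c)$, so the Fr\'echet mean has coefficients $p(1-c)^2$ and $p\{1-(2-1/N)c\}$. For $N\ge2$ these exceed the first two entries of \eqref{eq:mean}. The preference found in \cite{ZW} therefore extends to every $K<p$ and $N\ge2$, for small enough loading.

\subsection{Shape Risk}
The sample mean has bounded shape risk if and only if $N\ge p/K$. For the Fr\'echet mean the condition is $c\in\mathcal C_N$, that is,
\[
N\ge\frac pK+\frac p{p-K},
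\]
or else $K/p$ is one of the isolated values $c_k$, $1-c_k$. If $NK<p$, both shape risks diverge, and by \eqref{eq:mean} the coefficient for the Fr\'echet mean is the smaller by a factor $N^2$. Above the threshold we can compare the limits.

\begin{corollary}\label{cor:eff}
Let $Nc(1-c)>1$.

(a) $\mathrm{Sr}(\hat Q)\ge\mathrm{Sr}(\bar S)+E\,d^2(\hat Q,\bar S^\circ)$.

(b) $\mathrm{Sr}(\hat Q)$ is unchanged when $K$ is replaced by $p-K$.

(c) Take $\Sigma=I$. As $N\to\infty$, $\sqrt N\log\hat Q$ and $\sqrt N\log\bar S^\circ$ converge in law to centred isotropic Gaussians on the traceless Hermitian matrices. Their variances per coordinate are $(p^2-1)/\{pK(p-K)\}$ and $1/K$. The relative efficiency of $\hat Q$ is therefore $p(p-K)/(p^2-1)$.
\end{corollary}

Part (a) is an intrinsic Rao--Blackwell argument in the manner of \cite{OC}. Part (c) is the standard limit law of an M-estimator; see \cite{Tyler,CM} for real data.

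\begin{IEEEproof}
Both estimators are equivariant, so take $\Sigma=I$ throughout.

(a) Write $\mathbf X=(NK\bar S)^{1/2}O$. The matrix $O$ is independent of $\bar S$, and its law is invariant under unitary multiplication on the left. Let $D$ be Tyler's estimator computed from $O$. Then $\hat Q=(\bar S^\circ)^{1/2}D(\bar S^\circ)^{1/2}$ and $E\log D=0$. By \eqref{eq:emi},
\[
d(I,\hat Q)=d\bigl((\bar S^\circ)^{-1},D\bigr)\ge\|\log\bar S^\circ+\log D\| .
\]
Square and take expectations, noting that $\|\log D\|=d(\hat Q,\bar S^\circ)$.

(b) The subspaces $V_j^\perp$ are uniform of dimension $p-K$, and their Tyler estimator is $\hat Q^{-1}$.

(c) Under the Wishart law, unitary invariance makes $\mathcal H$ a multiple $h$ of the identity. Summing $\|\Pi U\Pi^\perp\|^2$ over an orthonormal basis of the Hermitian matrices gives $K(p-K)$. Hence
\begin{equation}\label{eq:h}
h=K(p-K)/(p^2-1).
\end{equation}
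Let $Z_N=N^{-1/2}\sum_j(\Pi_j-cI)$, where $\Pi_j$ now projects onto $V_j$. Its variance per coordinate is $pc(1-c)/(p^2-1)=h/p$. By \eqref{eq:phi}, the empirical $\Phi$ satisfies
\[
N\{\Phi(e^{U/\sqrt N})-\Phi(I)\}=-\langle Z_N,U\rangle+\tfrac h2\|U\|^2+o_P(1),
\]
uniformly for bounded traceless $U$. The enclosure principle gives $\sqrt N\log\hat Q=Z_N/h+o_P(1)$, with limiting variance $1/(ph)$. For $\bar S$, use $\operatorname{var}\tr(SU)=\|U\|^2/K$ and the delta method.
\end{IEEEproof}

\subsubsection{One degree of freedom short}
Let $K=p-1$. Two matrices suffice for the sample mean. The Fr\'echet mean has bounded shape risk only when $N\ge p$, and the efficiency of its limit is $p/(p^2-1)$. By (b), that limit is no more accurate than if each individual had supplied a single vector.

\subsection{Effect of the Loading}
For fixed $\eps$ and $N\to\infty$, the sample mean tends to $\Sigma+\eps T$, whose error is $O(\eps)$. The sample Fr\'echet mean tends almost surely to the population Fr\'echet mean $P_\eps$ \cite{Sturm}, whose error is much larger.

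\begin{corollary}\label{cor:load}
Put $T'=\Sigma^{-1/2}T\Sigma^{-1/2}$, and let $Y$ be a uniformly distributed $p\times(p-K)$ matrix with orthonormal columns. As $\eps\to0$,
\[
\ell\,d(\Sigma^\circ,P_\eps^\circ)\to\frac{p^2-1}{K(p-K)}\,\bigl\|\dev E\{Y\log(Y^HT'Y)Y^H\}\bigr\| .
\]
The limit is positive unless $T$ is proportional to $\Sigma$.
\end{corollary}

\begin{IEEEproof}
Take $\Sigma=I$, so that $T'=T$. The identity solves \eqref{eq:tyler}. It is the only solution of determinant one, because $\Phi$ is convex and $h>0$. The matrix $E\Log S$ is a multiple of $I$. The limit now follows from \eqref{eq:first} and \eqref{eq:h}.

Let $B=Y^HTY$ and $t=\tr T/p$, so that $E\tr(B-tI)=0$. Then
\[
\langle\dev T,E\{Y(\log B)Y^H\}\rangle=E\tr\{(B-tI)\log(B/t)\}.
\]
This is positive unless $B=tI$ almost surely, which forces $T=tI$.
\end{IEEEproof}

To halve this error, to first order, $\eps$ must be squared. A loading that is numerically negligible may thus leave the Fr\'echet mean some way from its limit. The efficiency in Corollary~\ref{cor:eff} refers to the limit, and not to a particular loading.

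\section{Conclusions}
When $NK(p-K)>p^2$, the Fr\'echet mean of lightly loaded singular Wishart matrices tends in shape to Tyler's estimator of their ranges, and does so at a logarithmic rate. When $K/p\notin\mathcal C_N$ it has no limiting shape, and its shape risk grows as $p(c-c_-)(c_+-c)\log^2(1/\eps)$. The sample mean needs only $NK\ge p$ and is barely affected by a small loading. For a homogeneous Gaussian sample with $K<p\le NK$, the matrices should be pooled before they are regularised.

\end{document}
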